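# The Computational Threshold for Ridge Superpositions

Claude

*Autonomous unpublished manuscript*

Abstract— **Superpositions of Lipschitz ridge functions with $p$-summable coefficients, $p<1$, can be estimated in polynomial time under every input distribution, from noisy responses at recombinations of sampled inputs. At $p=1$, the class of bounded variation, no choice of design permits this, provided that learning with errors is hard.**

## I. INTRODUCTION

Let $f$ be an unknown function on $[0,1]^d$, with $|f|\le 1$, of the form

$$f(x)=\sum_{j\ge1}\beta_j\,\psi_j(w_j\cdot x). \tag{1}$$

Each $\psi_j:\mathbb R\to[-1,1]$ has Lipschitz constant at most 1, and $\|w_j\|_1\le B$. The $\psi_j$ are unknown and may differ from term to term. After rescaling, (1) includes single-hidden-layer networks of smooth sigmoids, sinusoids or rectified linear units, as well as projection pursuit models. For $0<p\le1$ and $V,B\ge1$, let $\mathcal F_p(V,B)$ be the class of such $f$ with

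$$\Big(\sum_j|\beta_j|^p\Big)^{1/p}\le V. \tag{2}$$

We ask for which $p$ the members of this class can be estimated in polynomial time when the input distribution $P$ is arbitrary and unknown.

The case $p=1$ is the class of bounded variation with respect to ridge functions. Its members have $m$-term approximations with squared error $V^2/m$, and polynomially many observations suffice to estimate them, whatever $P$ may be [2], [3]. Greedy algorithms attain the same order of error if one can repeatedly find a ridge function nearly maximizing the correlation with the residuals [4], [5]. Barron and Luo [1] proposed adaptive annealing as a way to carry out that search, with the aim of making these estimators computationally feasible. More recently, McDonald and Barron [6] obtained polynomial-time sampling of certain network posteriors, and report that they could not combine it with control of the risk.

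When responses are seen only at randomly drawn inputs, there are cryptographic obstructions even for small networks [7], [8]. Positive results in that setting need special structure, such as Gaussian inputs together with positive coefficients [9]. We therefore let the statistician choose where responses are measured.

Several results are known with this freedom. From exact function values, rectified linear networks can be learned in polynomial time for Gaussian inputs [10], or when their weights are in general position [11]. For arbitrary responses and Gaussian inputs, the algorithm of [12] competes with $m$-term networks to accuracy $\epsilon$ in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(m/\epsilon)}$. Liu [13] reconstructs finite sums of general ridge functions from noisy values, when the directions are separated and the function can be read throughout $\mathbb R^d$.

We make no assumption on $P$ or on the arrangement of the $w_j$, we allow infinitely many terms, and we measure $f$ only within its domain. Reconstruction of the whole function is then out of the question. A single ramp can vanish except near one of the $2^d$ corners of the cube, and $P$ may be concentrated at that corner. So the design must be built from a sample of $P$.

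Our conclusion is that the threshold lies exactly at bounded variation. For every $p<1$ there is a polynomial-time estimator. For $p=1$ there is none, under the standard learning with errors assumption, although the statistical problem remains of polynomial size.

The design joins the beginning of one sampled input to the end of another, as in sensitivity analysis [14]. We call these points *crossovers*. Tables of responses at crossovers are classical in the exact learning of automata [15], [16] and in tensor cross approximation [17]. Those methods predict by multiplying one matrix per coordinate, and small errors can be greatly magnified along the product. Orthogonal truncation, as in [18], avoids this magnification, but it controls the error only in a tensor product norm.

The closest antecedents of our method are the algorithms of Liu and Moitra [19] and of Golowich, Liu and Shetty [20] for low-rank sequence models. From them we take the idea of solving a convex problem at the time of prediction, so that errors add instead of multiplying. Their analyses ask that the departure from low rank be at most an inverse polynomial in the rank $r$. Here the power of $r$ decides the matter, since for $p$ near 1 rank $r$ yields an error only slightly below $r^{-1/2}$. Our main tool is an inequality, valid for every bounded function and every sequence of inputs, that bounds cumulative prediction error by log determinants of the crossover tables. It tolerates errors of order $r^{-1/2}$, and this power is the best possible.

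For the lower bound we follow Angluin and Kharitonov [22] in using digital signatures to make chosen measurements useless. The additional step is to show that a function of constant variation can verify a signature, on the solid cube, whatever the signature scheme.

Section II states the results. Section III proves the prediction inequality, Section IV applies it to ridge superpositions, and Section V proves the lower bound.

## II. CONSEQUENCES FOR NETWORK FITTING

An estimator may draw independent inputs from $P$ and request responses at points of $[0,1]^d$. A response at $x$ is $f(x)$ plus independent noise of mean zero and variance at most $\sigma^2$. The estimator then produces a function $\hat f$ that can be evaluated without further responses. Its running time includes the time for one evaluation, and its risk is

$$\mathbb E\int|\hat f-f|\,dP. \tag{3}$$

We may always take $|\hat f|\le1$, so the mean squared error is at most twice (3). The estimate $\hat f=0$ has risk at most 1. Logarithms are natural, and $C,c$ denote absolute positive constants.

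*Theorem 1:* Let $0<p<1$ and $0<\epsilon\le1/2$. There is an estimator with risk at most $\epsilon$, for every $P$ and every $f\in\mathcal F_p(V,B)$, whose numbers of inputs, responses and arithmetic operations are at most

$$C_p\left(\frac{dVB(1+\sigma)}{\epsilon}\right)^{C/(1-p)}, \tag{4}$$

where $C_p$ depends only on $p$. For sums of $m$ terms with $\sum_j|\beta_j|\le V$, these numbers are polynomial in $m,d,V,B,\sigma$ and $1/\epsilon$. The design is determined by the sampled inputs before any response is seen.

The converse rests on the following assumption. A quantity is *negligible* if it is eventually smaller than every inverse power of $\nu$.

*Learning with errors (LWE):* There are an efficiently computable, polynomially bounded modulus $q=q(\nu)\ge8$ and an efficiently sampled integer error $e$, with $|e|\le q/8$, such that the following holds. For $s$ uniform in $\mathbb Z_q^\nu$, no randomized polynomial-time algorithm distinguishes with non-negligible advantage between a stream of independent pairs $(a,\ a\cdot s+e \bmod q)$, with $a$ uniform in $\mathbb Z_q^\nu$, and a stream of uniform pairs.

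Regev [23] derives this from the worst-case quantum hardness of approximating lattice problems within polynomial factors.

*Theorem 2:* Assume LWE, and let the noise be standard normal. There are an absolute constant $V_0$ and a sequence of dimensions $d\to\infty$, with $B=O(d^4)$, such that the following hold for every estimator running in time polynomial in $d$, even one that chooses its design adaptively.

(a) Its worst-case risk over $P$ and $f\in\mathcal F_1(V_0,B)$ is at least $1-o(1)$.

(b) Let $m$ be a fixed integer power of $d$. If the estimator requests $o(m/(d\log d))$ responses, then its worst-case risk over $P$ and the $m$-term sums with $\sum_j|\beta_j|\le V_0$ is at least $1-o(1)$.

*Remark 1:* The exponent in (4) has the right order as $p\to1$. The sums in (b) belong to $\mathcal F_p(V,B)$ with $V=V_0m^{(1-p)/p}$. Suppose a polynomial-time estimator attains risk $1/2$ on these classes with $\mathrm{poly}(d,B)\,V^b$ responses. Taking $m$ to be a large power of $d$ shows that $b\ge p/(1-p)$.

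*Remark 2:* The functions in (a) are trigonometric polynomials whose Fourier coefficients have first absolute moment $O(d^4)$. They therefore lie in the original class of [2] with polynomial norm. The hardness does not come from allowing the $\psi_j$ to be unknown.

*Remark 3:* The estimate in Theorem 1 is computed by solving linear equations and is not itself a ridge superposition. It bypasses the search over internal weights studied in [1], and we make no claim to solve that optimization problem.

## III. CROSSOVER PREDICTION

In this section $F:\{0,1\}^D\to[-1,1]$ is arbitrary and nothing is random. Write $z_{<t}$ and $z_{>t}$ for the parts of a string $z$ before and after position $t$. Given strings $z^1,\ldots,z^n$, record the values

$$H_{t,s}(i,j)=F(z^i_{<t},\,s,\,z^j_{>t}),\qquad 1\le t\le D,\quad s\in\{0,1\},\quad 1\le i,j\le n. \tag{5}$$

We arrange these $2Dn^2$ numbers in two ways,

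$$R_t=\begin{bmatrix}H_{t,0}&H_{t,1}\end{bmatrix},\qquad C_t=\begin{bmatrix}H_{t,0}\\ H_{t,1}\end{bmatrix}. \tag{6}$$

The columns of $R_t$ are indexed by $(s,j)$ and the rows of $C_t$ by $(s,i)$.

To predict at a new string $z$, we represent each beginning $z_{<t}$ by signed weights $\alpha_t\in\mathbb R^n$ on the stored beginnings $z^i_{<t}$. At $t=1$ all beginnings are empty, and we fix $\alpha_1=(1/n,\ldots,1/n)$. For $t<D$, the change between successive representations is the vector $u_t\in\mathbb R^{2n}$ with entries

$$u_t(s,i)=\alpha_{t+1}(i)\,1\{s=z^i_t\}-\alpha_t(i)\,1\{s=z_t\}. \tag{7}$$

Choose $\alpha_2,\ldots,\alpha_D$ jointly to minimize

$$Q=\sum_{t=1}^{D-1}\left(\|C_t^Tu_t\|^2+\|u_t\|^2\right). \tag{8}$$

Since $\sum_su_t(s,i)=\alpha_{t+1}(i)-\alpha_t(i)$, this quadratic is strictly convex. Its normal equations are block tridiagonal and can be solved in $O(Dn^3)$ operations. The prediction $\hat F_n(z)$ is the number

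$$\tilde F_n(z)=\sum_{i=1}^n\alpha_D(i)\,F(z^i_{<D},z_D), \tag{9}$$

clipped to $[-1,1]$. It uses only the recorded values (5). We set $\hat F_0=0$.

For a matrix $A$, let

$$\mathcal I(A)=\log\det(I+AA^T)=\log\det(I+A^TA).$$

*Proposition 3:* For every $F$ and every sequence $z^1,\ldots,z^N$,

$$\sum_{n=0}^{N-1}\big|\hat F_n(z^{n+1})-F(z^{n+1})\big|\ \le\ 2\sum_{t=1}^D\big\{\mathcal I(R_t)+\mathcal I(C_t)\big\}+2+\log N, \tag{10}$$

where the tables on the right are formed from all $N$ strings.

The proposition follows from a bound on a single prediction. If $z$ were added to the stored strings, it would bring a new row $r_t$ to $R_t$ and a new column $c_t$ to $C_t$, with entries

$$r_t(s,j)=F(z_{<t},s,z^j_{>t}),\qquad c_t(s,i)=F(z^i_{<t},s,z_{>t}).$$

These vectors are unknown to the predictor and appear only in the analysis. We measure their novelty by

$$\rho_t=r_t^T(I+R_t^TR_t)^{-1}r_t,\qquad \kappa_t=c_t^T(I+C_tC_t^T)^{-1}c_t. \tag{11}$$

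*Lemma 4:* For $n\ge1$ and every $z$,

$$|\tilde F_n(z)-F(z)|\le\sum_{t=1}^D(\rho_t+\kappa_t)+\frac1{2n}. \tag{12}$$

*Proof:* First we bound the error in terms of $Q$. Put

$$S_t=\sum_i\alpha_t(i)\,F(z^i_{<t},z_t,z_{>t}).$$

Then $S_1=F(z)$ and $S_D=\tilde F_n(z)$, and (7) gives $S_{t+1}-S_t=u_t\cdot c_t$. By the Cauchy–Schwarz inequality,

$$|u_t\cdot c_t|\le\big(u_t^T(I+C_tC_t^T)u_t\big)^{1/2}\kappa_t^{1/2}.$$

Summing over $t$ and applying the same inequality again gives

$$|\tilde F_n(z)-F(z)|\le\Big(Q\sum_t\kappa_t\Big)^{1/2}. \tag{13}$$

Next we exhibit weights for which $Q$ is small. The usual formula for ridge regression states that

$$\rho_t=\min_{a\in\mathbb R^n}\big\{\|R_t^Ta-r_t\|^2+\|a\|^2\big\}. \tag{14}$$

For $t\ge2$ let $a_t$ attain this minimum, and let $a_1=\alpha_1$. Set $e_t=R_t^Ta_t-r_t$. Every row of $R_1$ equals $r_1$, so $e_1=0$. Also $\|a_1\|^2=1/n$.

Form the vectors (7) from the weights $a_t$. The $j$th coordinate of $C_t^Tu_t$ is then

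$$\sum_ia_{t+1}(i)\,F(z^i_{\le t},z^j_{>t})-\sum_ia_t(i)\,F(z^i_{<t},z_t,z^j_{>t}).$$

The first sum equals $F(z_{\le t},z^j_{>t})+e_{t+1}(z^j_{t+1},j)$, and the second equals $F(z_{\le t},z^j_{>t})+e_t(z_t,j)$. The values of $F$ cancel, so

$$\|C_t^Tu_t\|^2\le2\|e_{t+1}\|^2+2\|e_t\|^2.$$

From (7) we also have $\|u_t\|^2\le2\|a_{t+1}\|^2+2\|a_t\|^2$. By (14), the minimum of (8) therefore satisfies

$$Q\le4\sum_t\rho_t+\frac2n. \tag{15}$$

Insert (15) in (13) and use $2\sqrt{uv}\le u+v$. ■

*Proof of Proposition 3:* We use the determinant argument familiar from sequential linear regression [21]. Clipping does not increase the error and makes it at most 2. For $v\ge0$ we have $\min(2,v)\le2\log(1+v)$, and $\log(1+v)$ is subadditive. Hence Lemma 4 gives, for $z=z^{n+1}$,

$$|\hat F_n(z)-F(z)|\le2\sum_t\big\{\log(1+\rho_t)+\log(1+\kappa_t)\big\}+\frac1{2n}. \tag{16}$$

When $z$ is stored, $R_t$ gains the row $r_t$ and then two columns. The row increases $\mathcal I(R_t)$ by exactly $\log(1+\rho_t)$, and the columns do not decrease it. In the same way $\mathcal I(C_t)$ increases by at least $\log(1+\kappa_t)$.

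Now sum (16) over $1\le n<N$. The error at $n=0$ is at most 1, and $\sum_{1\le n<N}1/(2n)\le(1+\log N)/2$. This proves (10). ■

## IV. HOW LARGE IS THE LOG DETERMINANT?

Each table in (10) has $2N^2$ entries bounded by 1, so each of its squared singular values is at most $2N^2$. Apply this bound to the largest $r$ of them, and apply $\log(1+v)\le v$ to the rest. By the Eckart–Young theorem, each table $A$ satisfies

$$\mathcal I(A)\le r\log(1+2N^2)+\|A-A_0\|_{\rm Frob}^2 \tag{17}$$

for every real or complex matrix $A_0$ of rank at most $r$.

Thus, if the tables have rank $r$ approximations with mean squared error $\eta^2$, the average prediction error is of order

$$D\left(\frac{r\log N}{N}+N\eta^2\right).$$

With $N$ near $\sqrt r/\eta$ this is $D\sqrt r\,\eta\log N$. The rate $\eta^2\asymp1/r$ associated with bounded variation just fails to make it small, and any faster power succeeds.

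We now define the estimator. It has three integer parameters $k$, $J$ and $N\ge3$. Encode each coordinate of $x$ by its first $k$ binary digits, writing $1=0.11\ldots$. This gives a string $z(x)$ of length $D=dk$. A string $z$ represents a grid point $\bar x(z)\in[0,1]^d$ that is linear in $z$, and $\|x-\bar x(z(x))\|_\infty\le2^{-k}$.

Let $F(z)$ be the average of $J$ responses at $\bar x(z)$, clipped to $[-1,1]$. For the analysis, imagine these values to be drawn in advance for every $z$. Only those appearing in (5) are requested. Draw $x^1,\ldots,x^N$ from $P$, put $z^i=z(x^i)$, and let

$$\hat f(x)=\frac1N\sum_{n=0}^{N-1}\hat F_n(z(x)). \tag{18}$$

This uses at most $2DN^2J$ responses, and each evaluation takes $O(DN^4)$ operations.

*Proposition 5:* Let $f$ be any measurable function with $|f|\le1$. Let $g(x)=\sum_{j\ge1}c_je^{\mathrm i\,\omega_j\cdot x}$ satisfy, on the cube,

$$\sum_{j>r}|c_j|\le\tau,\qquad |f-g|\le\zeta,\qquad |g(x)-g(x')|\le\Lambda\|x-x'\|_\infty,$$

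where $r\ge1$. Put $\eta=\zeta+\sigma/\sqrt J$. Then for every $P$,

$$\mathbb E\int|\hat f-f|\,dP\le\frac{28Dr\log N}{N}+9DN\Big(\eta^2+\frac{\tau^2}{r}\Big)+\Lambda2^{-k}. \tag{19}$$

*Remark 4:* The model need not hold exactly. Taking $\tau=0$ shows that risk $\epsilon$ is attainable when $f$ is within $c\epsilon/(D\sqrt{m\log(Dm/\epsilon)})$ of a sum of $m$ sinusoids. The hard functions of Section V are within $O(\sqrt{d\log d/m})$ of such a sum for every $m$ polynomial in $d$. So the power $m^{-1/2}$ cannot be improved.

*Proof:* The function $z\mapsto e^{\mathrm i\,\omega\cdot\bar x(z)}$ is a product of functions of the separate bits. Each of its tables (6) therefore has rank one.

We treat the tail of $g$ by Maurey's sampling argument, as in [2]. Keep the first $r$ terms, and let $\tau'=\sum_{j>r}|c_j|$. If $\tau'>0$, draw $r$ indices $j>r$ independently with probabilities $|c_j|/\tau'$, and replace the tail by the average of the corresponding functions $\tau'(c_j/|c_j|)e^{\mathrm i\,\omega_j\cdot x}$. At each point the resulting function has mean $g$ and variance at most $\tau^2/r$. Its tables have rank at most $2r$.

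Clipping moves an average of responses no farther from $f$. Hence $\mathbb E|F(z)-g(\bar x(z))|^2\le\eta^2$ for every $z$. The inputs are independent of $F$, so (17) gives, for each of the $2D$ tables,

$$\mathbb E\,\mathcal I(A)\le2r\log(1+2N^2)+2N^2\Big(\eta^2+\frac{\tau^2}r\Big).$$

For $N\ge3$, both $\log(1+2N^2)$ and $2+\log N$ are at most $3\log N$. Proposition 3 now yields

$$\frac1N\sum_{n<N}\mathbb E\big|\hat F_n(z^{n+1})-F(z^{n+1})\big|\le\frac{27Dr\log N}N+8DN\Big(\eta^2+\frac{\tau^2}r\Big). \tag{20}$$

For every $x$, comparison through $g$ shows that

$$\mathbb E|F(z(x))-f(x)|\le\eta+\Lambda2^{-k}+\zeta\le\frac1N+N\eta^2+\Lambda2^{-k}. \tag{21}$$

The input $x^{n+1}$ has law $P$ and is independent of $\hat F_n$. By convexity, the risk of (18) is therefore at most $N^{-1}\sum_{n<N}\mathbb E|\hat F_n(z^{n+1})-f(x^{n+1})|$. Adding (20) and (21) proves (19). ■

It remains to expand a ridge superposition in sinusoids.

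*Lemma 6:* Let $f$ have the form (1) with $\sum_j|\beta_j|\le V$. For all integers $m,K\ge1$, the hypotheses of Proposition 5 hold with $g=f$, $\zeta=0$, $\Lambda=VB$ and

$$r=3mK,\qquad \tau=\frac{VB}{2\sqrt K}+2B\sum_{j>m}|\beta_j|. \tag{22}$$

*Proof:* On the cube, $w_j\cdot x$ lies in an interval of length $B$. Restrict $\psi_j$ to this interval and extend it by reflection to a function of period $2B$. The extension has Lipschitz constant at most 1. Its Fourier coefficients $\gamma_l$ satisfy $|\gamma_0|\le1$ and, by Parseval's identity for the derivative, $\sum_ll^2|\gamma_l|^2\le B^2/\pi^2$. The Cauchy–Schwarz inequality gives

$$\sum_{|l|>K}|\gamma_l|\le\frac B\pi\sqrt{\frac2K}\le\frac B{2\sqrt K},\qquad \sum_l|\gamma_l|\le1+\frac B{\sqrt3}\le2B.$$

List first the harmonics $|l|\le K$ of the terms $j\le m$. There are at most $3mK$ of them, and the remaining coefficients have absolute sum at most $\tau$. The Lipschitz bound follows directly from (1). ■

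*Proof of Theorem 1:* Take $k=\lceil\log_2(4VB/\epsilon)\rceil$. With $r$ as in (22), take

$$N=\Big\lceil C_1\frac{Dr}\epsilon\log\frac{Dr}\epsilon\Big\rceil,\qquad J=1+\Big\lceil\frac{36DN\sigma^2}\epsilon\Big\rceil,$$

where $C_1$ is a large absolute constant. The first term of (19), the term in $\eta^2$ and the last term are each at most $\epsilon/4$. So is the term in $\tau^2$, provided

$$\Big(\frac{D\tau}\epsilon\Big)^2\log\frac{Dr}\epsilon\le\frac1{72C_1}. \tag{23}$$

Suppose first that $f$ has $m$ terms. Then $\tau=VB/(2\sqrt K)$, and (23) holds with

$$K=\big\lceil C(DVB/\epsilon)^2\log(mDVB/\epsilon)\big\rceil.$$

Thus $N$ is $md^3V^2B^2/\epsilon^3$ up to logarithmic factors, and all costs are polynomial.

Now let $f\in\mathcal F_p(V,B)$, and order its terms by decreasing $|\beta_j|$. Then $\sum_j|\beta_j|\le V$, and $|\beta_j|\le Vm^{-1/p}$ for $j>m$. Consequently

$$\sum_{j>m}|\beta_j|\le(Vm^{-1/p})^{1-p}\,V^p=Vm^{-(1-p)/p}.$$

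Put $U=A_pDVB/\epsilon$ with $A_p\ge1$, and choose $K=\lceil U^4\rceil$ and $m=\lceil U^{2p/(1-p)}\rceil$. Then $\tau\le3VB/U^2$, so $D\tau/\epsilon\le3/U$. Also $\log(Dr/\epsilon)\le C(\log U)/(1-p)$. Hence (23) holds once $A_p$ is large enough, depending only on $p$. These choices give (4). ■

## V. HARDNESS AT BOUNDED VARIATION

The functions constructed here decrypt a ciphertext contained in the input, but only if the input also contains a valid signature of that ciphertext. Elsewhere they are almost zero. The estimator cannot forge signatures, so it learns nothing from inputs of its own making.

We use the following published result [25], [26]. If one-way functions exist, then there is a stateless signature scheme, with deterministic polynomial-time verification, for which no randomized polynomial-time algorithm, given the verification key and signatures of messages of its choice, produces a valid signature of any other message except with negligible probability.

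LWE supplies a one-way function, namely the map from the sampler's random choices to $\lceil2\nu\log q\rceil$ pairs. Uniform pairs have a preimage with probability at most $q^\nu(3/8)^{2\nu\log q}$, which is negligible. So an inverter would be a distinguisher.

Fix a secret $s$ and a pair of signature keys. Messages are pairs $(a,b)\in\mathbb Z_q^\nu\times\mathbb Z_q$, written in binary. Express verification as a circuit of NAND gates. A gate with inputs $v_1,v_2$ and output $v_3$ is correctly evaluated exactly when

$$v_1+v_2+2v_3-v_4-2=0$$

for some additional bit $v_4$.

Let $v\in\{0,1\}^d$ list the verification key, a message, a signature, the gate outputs and the additional bits. Here $\nu\le d\le\mathrm{poly}(\nu)$. To the gate equations add equations fixing the key bits and requiring acceptance. We obtain at most $d$ equations $h_j(v)=0$. Each $h_j$ is affine with integer coefficients, has linear part of $\ell_1$ norm at most 5, and satisfies $|h_j|\le3$ on the vertices.

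Call a vertex *legal* if it solves all the equations. Every legal vertex contains a validly signed message, and every validly signed message extends efficiently to a legal vertex.

Define $P$ as follows. Draw a uniform sign $y$ and an LWE pair $(a,b_0)$. Put $b=b_0$ if $y=1$, and $b=b_0+\lfloor q/2\rfloor \bmod q$ if $y=-1$. Sign $(a,b)$ and output the resulting legal vertex.

Let $\delta=1/(100d)$ and $M=10^4d^3$. Say that $x$ is *near* $v$ if $\|x-v\|_\infty\le\delta$, and put

$$W(x)=\prod_{t=1}^d\cos^{2M}(\pi x_t)\ \prod_j\cos^{2M}\big(\pi h_j(x)/4\big). \tag{24}$$

This function equals 1 at legal vertices and can be computed from the verification key alone. Like the periodic bumps of [24], it is sharply peaked and yet has Fourier coefficients of absolute sum at most 1.

*Lemma 7:* There are an absolute constant $V_0$ and a trigonometric polynomial $f\in\mathcal F_1(V_0,18Md)$ with the following properties on $[0,1]^d$.

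(i) If $x$ is near no legal vertex, then $|f(x)|\le e^{-d}$.

(ii) If $x$ is near a legal vertex whose message was generated as above with sign $y$, then $|f(x)-yW(x)|\le e^{-d}$.

*Proof:* We use the inequality

$$\cos^{2M}(\pi u)\le\exp\{-\pi^2M\operatorname{dist}(u,\mathbb Z)^2\}. \tag{25}$$

Let $\varphi_0$ have period 1, equal $+1$ within $0.22$ of $\mathbb Z$, equal $-1$ within $0.22$ of $\mathbb Z+\frac12$, and be linear in between. It is Lipschitz, so its Fourier coefficients have a finite absolute sum $V_0$.

Let $\varphi$ be the convolution of $\varphi_0$ with the probability density proportional to $\cos^{2M}(\pi u)$ on $[-\frac12,\frac12]$. Then $\varphi$ is a trigonometric polynomial of degree at most $M$, it is bounded by 1, and its coefficients have absolute sum at most $V_0$. The normalizing integral is $\binom{2M}{M}4^{-M}\ge1/(2M+1)$. By (25), the density has mass at most $(2M+1)e^{-39d^3}\le e^{-d}/2$ outside $[-0.02,0.02]$. So $\varphi$ is within $e^{-d}$ of $+1$ at distance at most $0.2$ from $\mathbb Z$, and within $e^{-d}$ of $-1$ at distance at most $0.2$ from $\mathbb Z+\frac12$.

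The number $(b-a\cdot s)/q$ is linear in the bits of the message. Reducing its coefficients modulo 1 gives $\theta\in[-\frac12,\frac12]^d$ such that $\theta\cdot v\equiv(b-a\cdot s)/q \pmod 1$ at every vertex. Set

$$f(x)=W(x)\,\varphi(\theta\cdot x). \tag{26}$$

Each factor of $W$ has coefficients of absolute sum 1, and this sum is submultiplicative. So $f$ is a finite sum of terms $\beta\cos(\omega\cdot x+b')$ with $\sum|\beta|\le V_0$. Its frequencies satisfy

$$\|\omega\|_1\le2\pi M\Big(d+\frac{5d}4+\frac d2\Big)\le18Md.$$

Since $|f|\le1$, it belongs to the stated class.

For (i) there are two cases. If some coordinate of $x$ is farther than $\delta$ from $\{0,1\}$, then (25) bounds its factor in $W$ by $e^{-\pi^2M\delta^2}\le e^{-d}$. Otherwise $x$ is near an illegal vertex, and some $|h_j(x)|$ lies in $[1-5\delta,3+5\delta]$. Then $h_j(x)/4$ is farther than $\delta$ from $\mathbb Z$, and the same bound applies.

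For (ii), the distance from $\theta\cdot x$ to $\mathbb Z$ when $y=1$, or to $\mathbb Z+\frac12$ when $y=-1$, is at most

$$\frac18+\frac1{2q}+\frac{d\delta}2<0.2.$$

Thus $|\varphi(\theta\cdot x)-y|\le e^{-d}$, and $0\le W\le1$. ■

*Proof of Theorem 2:* Take $B=18Md$. Given an estimator, we build a test for a stream of pairs.

The test generates its own signature keys. When the estimator asks for an input, the test constructs one from the next pair as in the definition of $P$, and records the message and its sign. When the estimator asks for a response at $x$, the test rounds $x$ to a vertex. If $x$ is near that vertex, the vertex is legal, and its message was first recorded with sign $y$, then the test returns $yW(x)$ plus standard normal noise. Otherwise it returns noise alone. These calculations can be made with negligible numerical error.

Finally the test constructs one more input $x^*$, with sign $y^*$, and accepts with probability $(1+y^*\hat f(x^*))/2$. If the estimator exceeds its polynomial time bound, we take $\hat f(x^*)=0$.

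If the stream is uniform, $y^*$ is independent of $x^*$ and of everything earlier. The test then accepts with probability exactly $1/2$. By the assumption, $\mathbb E\,y^*\hat f(x^*)$ is therefore negligible when the stream consists of LWE pairs.

In that case the inputs have law $P$. By Lemma 7, each simulated response has mean within $e^{-d}$ of $f(x)$, unless $x$ is near a legal vertex with an unrecorded message. Such a request yields a forged signature. It has negligible probability, because a forger can choose $s$ itself and run the entire simulation using only its signing oracle.

Normal laws of unit variance whose means differ by at most $e^{-d}$ are within $e^{-d}$ in total variation. Coupling the polynomially many responses in turn shows that the simulation is negligibly far from the true experiment with $f$ and $P$. So $\mathbb E\,y^*\hat f(x^*)$ is negligible in the true experiment as well. Since $W(x^*)=1$,

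$$|\hat f(x^*)-f(x^*)|\ge1-y^*\hat f(x^*)-e^{-d}.$$

The risk, averaged over $s$ and the keys, is thus at least $1-o(1)$. This proves (a).

For (b), take a pair $f,P$ on which the estimator has risk at least $1-o(1)$. Sample $m$ terms of $f$ independently, with probabilities proportional to the absolute coefficients, and form the unbiased average $g$. Its coefficients have absolute sum at most $V_0$. Hoeffding's inequality gives, at each $x$,

$$\Pr\{|g(x)-f(x)|>u\}\le2e^{-mu^2/(2V_0^2)}.$$

Both functions have Lipschitz constant at most $V_0B$ in the maximum norm. A union bound over the $(Bm+1)^d$ points of a grid of spacing $1/(Bm)$ shows that some outcome satisfies

$$\sup_x|g(x)-f(x)|\le\zeta=C\sqrt{\frac{d\log(Bm)}m}. \tag{27}$$

The function $g'=g/(1+\zeta)$ has $m$ terms, is bounded by 1, and is within $2\zeta$ of $f$.

Suppose the estimator requests at most $n\ge1$ responses. By the chain rule, the Kullback divergence between its experiments under $g'$ and under $f$ is at most $2n\zeta^2$. If $n=o(m/(d\log d))$, then this divergence and $\zeta$ both tend to zero. The loss is bounded, so Pinsker's inequality shows that the risk under $g'$ is also at least $1-o(1)$. ■

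In conclusion, under LWE the approximation rate $1/m$ that motivates greedy fitting also marks the boundary of polynomial-time estimation from designed responses under arbitrary input distributions. Every class $\mathcal F_p$ with $p<1$ can be estimated by least squares on a crossover design, and the class $\mathcal F_1$ cannot be estimated efficiently from any design. The polynomials in Theorem 1 have large degree. It remains open how far they can be reduced, and whether the estimate can itself be made a ridge superposition of polynomial size.
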